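# THE EXACT THRESHOLD FOR RANK SELECTION AND THE OPTIMAL CLASSIFICATION RATE IN SPARSE REDUCED-RANK LINEAR DISCRIMINANT ANALYSIS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study sparse reduced-rank linear discriminant analysis with $n$ observations, $p$ variables, $s$ active variables, $K$ classes, and rank $d$, all of which may diverge. We obtain an explicit threshold for the smallest squared canonical correlation, above which a tuning-free estimator selects the rank consistently, whatever the unknown covariance matrix. When $\log s=o(\log p)$, or when there are sufficiently many classes, no estimator succeeds below this threshold, so its constant is exact. We then show that the minimax excess classification error is of order $\min[1,\{d(s+K)+s\log(ep/s)\}/n]$, and attain this rate without knowing $s$ or $d$. Both estimators search over subsets of variables. For the convex estimator of Zeng, Zhang and Mai (2023), we remove the cube root from the classification error bound and weaken the sample size requirement.

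**Key words and phrases:** Dimension reduction, linear discriminant analysis, minimax rate, phase transition, rank selection.

## 1. Introduction

Linear discriminant analysis (LDA) with many classes often needs far fewer than $K-1$ discriminant directions. Zeng, Zhang and Mai (2023) combined this low-rank structure with sparsity in a convex method called LSLDA. Their main theorem fixes $K$, $d$, and the signal strength, and measures sparsity by a norm $\tau$ that is of order $s^{1/2}$ when the active variables are equally important. If $\tau^4\log p=o(n)$, it gives consistent rank selection, a squared subspace error of order $\tau^2(\log p/n)^{1/2}$, and an excess classification error bounded by the cube root of that quantity.

Two lines of work bear on the sharpness of these results. The first concerns rates of convergence. Cai and Zhang (2019) proved that the excess error $s\log p/n$ is optimal for two classes, and extended the upper bound to fixed $K$. For growing $K$, Gaynanova (2020) obtained the squared estimation error $sK\log p/n$. Bing, Li and Wegkamp (2026) obtained, up to logarithms, the excess errors $sK^2/n$ under sparsity and $dK(p+K)/n$ under low rank.

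The second line concerns detection and rank selection. Zeng, Mai and Zhang (2024) studied dimension selection in sparse sufficient dimension reduction. Cai, Ma and Wu (2015) found the order of the rank detection boundary for sparse spiked covariance matrices with white noise. Exact constants are known in some problems with one direction, such as sparse regression with an isotropic design (Ingster, Tsybakov and Verzelen (2010); Reeves, Xu and Zadik (2021)) and the sparse spiked Wigner model (Perry, Wein and Bandeira (2020)). Two limiting cases of our threshold correspond to these constants. To our knowledge, no exact threshold is available for the discriminant rank.

In this paper, we find that threshold. With $L=s\log(ep/s)$, it is the solution $\kappa_\star\in(0,1)$ of
$$
(n-K)\log\frac1{1-\kappa}-(K-1)\log\Big\{1+\frac{(n-K)\kappa}{K-1}\Big\}=2L. \tag{1.1}
$$
The covariance matrix is arbitrary, the rank may diverge, and the leading directions may be arbitrarily strong. We also determine the minimax excess error. It uses sparsity and low rank together, and improves the low-rank bound of Bing, Li and Wegkamp (2026) by a factor of $K$ even when $s=p$. Finally, we strengthen all three conclusions of the theorem of Zeng, Zhang and Mai (2023) for their own estimator.

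Several ideas are borrowed. Truncating a likelihood ratio on subsets of its support follows Butucea and Ingster (2013), and we control the truncation by hypercontractivity. Our joint penalty on rank and support is of the type used in regression by Bunea, She and Wegkamp (2012) and She (2017). Our bound on the classification error uses a weighted version of an argument of Nazarov (2003) on Gaussian surface area.

As to notation, $\|\cdot\|$ is the Euclidean or operator norm, $\|A\|_{2,1}$ is the sum of the row norms, and $\|A\|_\star$ is the nuclear norm. The vectors supported on $J$ form the subspace $\mathbb R^J$. Positive constants $c$ and $C$ may change between occurrences.

## 2. Reduced-Rank LDA

### 2.1. Model and signal strength

We observe $n$ independent copies of $(X,Y)$, where
$$
\Pr(Y=k)=\pi_k>0,\qquad X\mid(Y=k)\sim N(\mu_k,\Sigma),\qquad k=1,\dots,K, \tag{2.1}
$$
and $\Sigma$ is nonsingular. Let $\mu=\sum_k\pi_k\mu_k$ and $\Sigma_b=\sum_k\pi_k(\mu_k-\mu)(\mu_k-\mu)^\top$. The discriminant subspace $\mathcal S=\operatorname{span}(\Sigma^{-1}\Sigma_b)$ has dimension $d$ and is supported on at most $s$ variables.

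Let $\kappa_1\ge\dots\ge\kappa_d$ be the nonzero eigenvalues of $(\Sigma+\Sigma_b)^{-1}\Sigma_b$. These are the squared canonical correlations between $X$ and the class indicators.

The class sizes are $n_k$. The sample within-class and between-class covariance matrices, with divisor $n$, are $\widehat\Sigma$ and $\widehat\Sigma_b$, and $\widehat\Sigma_x=\widehat\Sigma+\widehat\Sigma_b$.

### 2.2. Rank selection

Suppose that $n\ge2K$, and put $N=n-1$, $q=K-1$, and $\nu=n-K$. Let $\psi(\kappa)$ be the left side of (1.1). With $f(y)=y-\log(1+y)$,
$$
\psi(\kappa)=\nu f(-\kappa)+qf(\nu\kappa/q),\qquad \psi'(\kappa)=\frac{N\nu\kappa}{(1-\kappa)(q+\nu\kappa)}. \tag{2.2}
$$
Thus $\psi$ is a convex increasing bijection from $[0,1)$ to $[0,\infty)$.

For a set $J$ of $m\le\nu$ variables, let $\widehat\rho_i(J)$ be the $i$th largest eigenvalue of $(\widehat\Sigma_{x,JJ})^{-1}\widehat\Sigma_{b,JJ}$. Its adjusted version is $\widehat\kappa_i(J)=\{N\widehat\rho_i(J)-q\}/\nu$. With $\ell_m=\log(ep/m)$, define
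$$
\delta_m=(1+\ell_m^{-1})\,\psi^{-1}\{2m\ell_m+4m\log(9\ell_m)\},\qquad
\widehat d=\max_{1\le|J|\le\nu}\#\{i:\widehat\kappa_i(J)>\delta_{|J|}\}. \tag{2.3}
$$
This estimator involves no unknown quantity.

### 2.3. Classification

For a subspace $\mathcal V$ with basis $V$, Wilks' criterion is
$$
F(\mathcal V)=\log\det(V^\top\widehat\Sigma_xV)-\log\det(V^\top\widehat\Sigma V).
$$
Let $\Lambda(r,m)=r(m+K)+m\ell_m$. A *candidate* is a pair $(J,\mathcal V)$ with $\{0\}\ne\mathcal V\subseteq\mathbb R^J$ and $\Lambda(\dim\mathcal V,|J|)\le c_0n$. We choose the candidate that maximizes
$$
F(\mathcal V)-C_0\Lambda(\dim\mathcal V,|J|)/n, \tag{2.4}
$$
where $c_0$ is a small and $C_0$ a large absolute constant. We then apply the classical LDA to $V^\top X$, using the sample proportions, the sample means, and $\widehat\Sigma$. If there is no candidate, any rule may be used.

### 2.4. The convex estimator

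Let $U$ have columns $\pi_k^{1/2}(\mu_k-\mu)$, let $\widehat U$ be its sample version, and let $B=\Sigma^{-1}U$. The LSLDA estimator $\widehat B$ minimizes
$$
\tfrac12\operatorname{tr}(A^\top\widehat\Sigma A)-\operatorname{tr}(A^\top\widehat U)+\lambda_1\|A\|_{2,1}+\lambda_2\|A\|_\star
$$
over $A\in\mathbb R^{p\times K}$. Its left singular vectors with singular values at least $\delta$ form $\widehat\beta$, and the classical LDA is applied to $\widehat\beta^\top X$.

## 3. Theoretical Properties

Let $R$ be the Bayes error, and let $R_n$ be the error of a fitted rule given the training data. Zeng, Zhang and Mai (2023) work under the following assumptions, with constants $M,T,Q\ge1$.

(A1) The eigenvalues of $\Sigma$ lie in $[1/M,M]$.

(A2) $1/(TK)\le\pi_k\le T/K$ for all $k$.

(A3) $1/Q\le(\mu_k-\mu_j)^\top\Sigma^{-1}(\mu_k-\mu_j)\le Q$ for all $k\ne j$.

We write (A3′) for the lower bound in (A3) alone. Only Theorem 4 uses (A1) or the upper bound in (A3).

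### 3.1. The threshold for rank selection

We consider sequences of problems in which
$$
p/s\to\infty,\qquad L=O(n),\qquad K\log K=o(n). \tag{3.1}
$$

**Theorem 1.** *Under model (2.1), the estimator (2.3) has the following properties.*

*(i) For every $n\ge2K$ and all parameter values, $\Pr(\widehat d>d)\le1/\log(ep)$.*

*(ii) Under (A2) and (3.1), if $\kappa_d\ge(1+\epsilon)\kappa_\star$ for a fixed $\epsilon>0$, then $\Pr(\widehat d=d)\to1$.*

For the converse, let $\mathcal M(d,\kappa)$ contain the models with equal priors, at most $s$ active variables, rank $d-1$ or $d$, all nonzero $\kappa_i$ at least $\kappa$, and all eigenvalues of $\Sigma$ in $[1-\kappa,1]$.

**Theorem 2.** *Assume (3.1), $1\le d\le K-1$, and $d-1=o(s)$. Let*
$$
\alpha=\limsup\frac{\log\{1+s/(K-d)\}}{\log(p/s)}.
$$
*If $\alpha=0$, then for every fixed $c_*\in(0,1)$,*
$$
\liminf\ \inf_{\check d}\ \sup_{\mathcal M(d,c_*\kappa_\star)}\Pr(\check d\ne\dim\mathcal S)\ge\frac12,
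$$
*where the infimum is over all estimators. If $0<\alpha<1$, the same holds for some $c_*>0$ depending only on $\alpha$.*

Thus $\kappa_\star$ is the exact threshold when $\alpha=0$. This covers every $K$ allowed by (3.1) when $\log s=o(\log p)$, in particular whenever $p$ grows faster than every power of $n$. It also covers every $s=o(p)$ when $K-d\ge cs$.

Expanding (2.2) under (3.1) gives
$$
\kappa_\star\sim\begin{cases}1-e^{-2L/n}, & K/L\to0,\\ xK/n,\ \text{ where } x>0 \text{ and } f(x)=2/a, & K/L\to a\in(0,\infty),\\ 2(KL)^{1/2}/n, & K/L\to\infty.\end{cases}
$$
For fixed $K$ and $\kappa_d$, it therefore suffices that $n\ge(2+\epsilon)L/\log\{1/(1-\kappa_d)\}$. With equally important active variables, the earlier requirement was $n\gg s^2\log p$.

### 3.2. The classification error

The key step is an inequality whose constant is free of $K$ and $p$. For laws $P$ and $\widetilde P$ of $(X,Y)$ with joint densities $p_k(x)$ and $\widetilde p_k(x)$, let $h^2(P,\widetilde P)=\sum_k\int(p_k^{1/2}-\widetilde p_k^{1/2})^2$.

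**Lemma 1.** *Let $P$ satisfy (2.1), (A2), and (A3′). Let $\widetilde P$ have arbitrary priors and arbitrary nonsingular normal class distributions. Then the error under $P$ of the Bayes rule of $\widetilde P$ is at most $R+Ch^2(P,\widetilde P)$, where $C$ depends only on $T$ and $Q$.*

Let $\mathcal P(s,d)$ contain the models that satisfy (A2) and (A3′), with at most $s$ active variables and rank at most $d$. Put $\Lambda=d(s+K)+L$.

**Theorem 3.** *Let $1\le d\le\min(s,K-1)$. The constants below depend only on $T$ and $Q$.*

*(i) For every model in $\mathcal P(s,d)$ and every $t>0$, the rule given by (2.4) satisfies $R_n-R\le C(\Lambda+t)/n$ with probability at least $1-e^{-t}$.*

*(ii) If $s\ge2$, then, with the infimum taken over all classification rules,*
$$
\inf\ \sup_{\mathcal P(s,d)}\mathrm E(R_n-R)\asymp\min\Big\{1,\frac{d(s+K)+s\log(ep/s)}n\Big\}.
$$

Theorem 3 places no condition on $\kappa_d$. The optimal classification rate is therefore attainable even when the rank cannot be recovered.

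We finally return to LSLDA. Let $\tau=\max\{\|B\|_{2,1}+\|B\|_\star,2K^{1/2}\}$, and let $\sigma_{\min}$ be the smallest nonzero singular value of $B$. The subspace error is $D^2=\|P_{\mathcal S}-\widehat\beta\widehat\beta^\top\|_F^2/(2d)$, where $P_{\mathcal S}$ projects onto $\mathcal S$.

**Theorem 4.** *Assume (A1)–(A3), with $K$, $d$, and $\sigma_{\min}$ fixed. Let $0<\lambda_2\le\lambda_1\le c/\tau$ and $C(\lambda_1\tau)^{1/2}\le\delta\le\sigma_{\min}/2$. With probability at least $1-Cp\exp(-cn\lambda_1^2)$, LSLDA selects the rank $d$, and*
$$
D^2\le C\lambda_1\tau,\qquad R_n-R\le C\lambda_1\tau.
$$

The original choice $\lambda_1\asymp\varepsilon\tau$ now gives the excess error $\varepsilon\tau^2$ in place of $(\varepsilon\tau^2)^{1/3}$. Taking $\lambda_1$ to be a large multiple of $(\log p/n)^{1/2}$ bounds both errors by $C\tau(\log p/n)^{1/2}$. Consistency then needs only $\tau^2\log p=o(n)$.

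## 4. Conclusion

We have determined the signal strength needed to select the discriminant rank, and the classification error attainable under joint sparsity and low rank. The estimators (2.3) and (2.4) require an exhaustive search, and we do not claim that Theorems 1 and 3 can be matched in polynomial time. The constant in the rank threshold remains open for $0<\alpha<1$, and Theorem 2 makes no statement for $\alpha\ge1$. The lower bound in Theorem 3 uses some widely separated classes, so a faster rate may be possible under the two-sided condition (A3) when $K$ diverges.

## Supplementary Material

### S1. Preliminaries

Let $\|A\|_{(r)}^2$ be the sum of the $r$ largest squared singular values of $A$. For an $a\times b$ standard normal matrix $G$, each of the following holds with probability at least $1-2e^{-t}$:

(G1) $\big|\|Gx\|-\sqrt a\big|\le\sqrt b+\sqrt{2t}$ for all unit vectors $x$;

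(G2) $\|G\|_{(r)}^2\le C\{r(a+b)+t\}$;

(G3) $\|G^\top G-aI\|_{(r)}^2\le Ca(rb+t)$, provided that $b+t\le a$.

The first is Theorem II.13 of Davidson and Szarek (2001). Both $\|G\|_{(r)}$ and the Euclidean norm of the $r$ largest values of $|\sigma_i(G)-\sqrt a|$ are 1-Lipschitz in $G$. By (G1), their means are at most $C\{r(a+b)\}^{1/2}$ and $C(rb)^{1/2}$. Gaussian concentration gives (G2), and also (G3) once we use $\sigma_i(G)\le C\sqrt a$.

Given the labels, express the centered data in an orthonormal basis of $1_n^\perp$. The result is an $N\times p$ matrix $\mathbf X=\mathbf M+\mathbf Z\Sigma^{1/2}$, with $\mathbf Z$ standard normal, and
$$
n\widehat\Sigma_x=\mathbf X^\top\mathbf X,\qquad n\widehat\Sigma_b=\mathbf X^\top\Pi\mathbf X .
$$
Here $\Pi$ is a projection of rank at most $q$, with equality if no class is empty, and $\Pi\mathbf M=\mathbf M$. Moreover, $\mathbf Mv=0$ whenever $v$ is $\Sigma$-orthogonal to $\mathcal S$.

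By (2.2),
$$
\frac{N\nu\kappa^2}{2(q+\nu\kappa)}\le\psi(\kappa)\le\kappa\psi'(\kappa),\qquad \psi(\kappa)\ge\nu f(-\kappa).
$$
Hence, under (3.1),
$$
\limsup\kappa_\star<1,\qquad c\{L+(KL)^{1/2}\}\le n\kappa_\star\le C\{L+(KL)^{1/2}\}, \tag{S1}
$$
where $C$ is absolute. Under (A2) and (3.1), Chernoff's bound gives, with probability tending to one,
$$
n_k=\{1+o(1)\}n\pi_k\quad\text{uniformly in }k. \tag{S2}
$$

### S2. Proof of Theorem 1

(i) Condition on the labels, and fix $J$ with $|J|=m>d$. The vectors of $\mathbb R^J$ that are $\Sigma$-orthogonal to $\mathcal S$ form a subspace of codimension at most $d$. In a $\Sigma$-orthonormal basis of this subspace, $\mathbf X$ is a standard normal matrix $Z$. Put $O=Z(Z^\top Z)^{-1/2}$, and enlarge $\Pi$ to rank $q$ if necessary. The Courant–Fischer theorem gives
$$
\widehat\kappa_{d+1}(J)\le\|A\|,\qquad A=(NO^\top\Pi O-qI)/\nu .
$$

For a fixed unit vector $v$, the vector $Ov$ is uniform on the sphere. Hence $\|\Pi Ov\|^2$ is distributed as $\chi_q^2/(\chi_q^2+\chi_\nu^2)$, with independent chi-squared variables. For $0<x<1$, let $\rho=(q+\nu x)/N$, and apply the exponential Markov inequality with $2z=(\rho-q/N)/\{\rho(1-\rho)\}$:
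$$
\Pr(v^\top Av\ge x)\le\mathrm Ee^{z\{(1-\rho)\chi_q^2-\rho\chi_\nu^2\}}=e^{-\psi(x)/2}.
$$
The same calculation bounds $\Pr(v^\top Av\le-x)$ by $e^{-\psi(-x)/2}$ if $x<q/\nu$, and this probability is zero otherwise. Because $q\le\nu$, (2.2) gives $|\psi'(-x)|\ge\psi'(x)$, so $\psi(-x)\ge\psi(x)$.

The unit sphere has a net of mesh $1/(2+2\ell_m)$ with at most $(9\ell_m)^m$ points. Over this net, $\|A\|\le(1+\ell_m^{-1})\max|v^\top Av|$. There are at most $e^{m\ell_m}$ sets of size $m$, and $m\ell_m\ge\ell_1$. Therefore
$$
\Pr(\widehat d>d)\le2\sum_m(9\ell_m)^{-m}\le\frac2{\ell_1}\sum_mm9^{-m}\le\frac1{\ell_1}.
$$

(ii) Condition on labels satisfying (S2), and let $\beta$ be a $\Sigma$-orthonormal basis of $\mathcal S$. With $\bar\mu=\sum_kn_k\mu_k/n$,
$$
\mathbf M^\top\mathbf M=\sum_kn_k(\mu_k-\bar\mu)(\mu_k-\bar\mu)^\top\succeq\{1-o(1)\}n\Sigma_b .
$$
For every unit $v\in\mathbb R^d$, the number $y=\|\mathbf M\beta v\|$ thus satisfies
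$$
y^2\ge\{1-o(1)\}\frac{n\kappa_d}{1-\kappa_d}\ge c\{L+(KL)^{1/2}\}.
$$

Choose $w$ with $s\ll w^2\ll L$. Apply (G1) to the projections of $\mathbf Z\Sigma^{1/2}\beta$ onto $\operatorname{span}(\mathbf M\beta)$, the range of $\Pi$, and its complement. With probability tending to one, for all unit $v$,
$$
\|\Pi\mathbf X\beta v\|^2\ge y^2-2wy+q-2w\sqrt q,\qquad \|(I-\Pi)\mathbf X\beta v\|\le\sqrt\nu+w .
$$
Let $\kappa(v)=(N\|\Pi\mathbf X\beta v\|^2/\|\mathbf X\beta v\|^2-q)/\nu$. Then, uniformly in $v$,
$$
\frac{N\kappa(v)}{1-\kappa(v)}=\frac{\nu\|\Pi\mathbf X\beta v\|^2}{\|(I-\Pi)\mathbf X\beta v\|^2}-q\ge y^2-2wy-4w\sqrt q-\frac{2wy^2}{\sqrt\nu}=\{1-o(1)\}y^2 .
$$

Take a set $J$ of size $s$ that contains the active variables. The last display yields $\widehat\kappa_d(J)\ge\min_v\kappa(v)\ge\{1-o(1)\}\kappa_d$. Concavity of $\psi^{-1}$ and $\ell_s\to\infty$ give $\delta_s\le\{1+o(1)\}\kappa_\star$. Hence $\Pr(\widehat d\ge d)\to1$, and (i) completes the proof. ∎

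### S3. Proof of Theorem 2

**Step 1: The two hypotheses.** Put $\kappa=c_*\kappa_\star$, $s'=s-d+1$, $p'=p-d+1$, and $\ell=\log(p/s)$, so that $L\sim s'\ell$.

Under both hypotheses the priors are equal, and the first $d-1$ variables have identity covariance and are independent of the others given $Y$. Their vectors of class means in $\mathbb R^K$ are orthogonal to each other and to $1_K$, with squared norms at least $K\kappa/(1-\kappa)$. Let $\mathcal U$ be the orthogonal complement of these vectors and $1_K$. It has dimension $K-d$.

Under the null, the other $p'$ variables are $N(0,I)$ in every class. Under the alternative, they are
$$
N(\kappa^{1/2}u_kb,\ I-\kappa bb^\top)\quad\text{in class }k.
$$
Here $b$ has $s'$ nonzero entries $\pm s'^{-1/2}$, with uniformly random positions and signs. Independently, $u$ is $N\{0,KP_{\mathcal U}/(K-d)\}$ conditioned on $K\le\|u\|^2\le K(1+1/L)$, an event of probability at least $c/L$. All these models belong to $\mathcal M(d,\kappa)$. The null has rank $d-1$, and every alternative has rank $d$.

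It suffices to show that, given labels satisfying (S2), the total variation distance between the null and the mixture tends to zero. Let $Z$ be the $n\times p'$ matrix of the last variables, and let $\mathrm E_0$ denote the null expectation. The density of $N(\rho y,1-\rho^2)$ with respect to $N(0,1)$ is the Mehler kernel
$$
\mathsf m_\rho(x,y)=(1-\rho^2)^{-1/2}\exp\Big\{\frac{2\rho xy-\rho^2(x^2+y^2)}{2(1-\rho^2)}\Big\}.
$$
Given $b$, the likelihood ratio is $\mathcal L_b=g(Zb)$, where $g=\mathrm E_ug_u$ and $g_u(x)=\prod_i\mathsf m_{\sqrt\kappa}(x_i,u_{Y_i})$.

**Step 2: A divergence bound.** Let $D_\gamma=\gamma^{-1}\log\mathrm E_0\mathcal L_b^{1+\gamma}$. This Rényi divergence is nonnegative and nondecreasing in $\gamma$. We show that every subsequence has a further subsequence along which, for some fixed $\gamma>0$,
$$
\limsup\frac{(1+\gamma)D_\gamma}L+(1+\gamma^{-1})\alpha<1. \tag{S3}
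$$

For fixed $u$, a normal integral gives
$$
\frac2\gamma\log\mathrm E_0g_u^{1+\gamma}=-n\log(1-\kappa)-\frac n\gamma\log(1+\gamma\kappa)+\frac{(1+\gamma)\kappa\sum_kn_ku_k^2}{1+\gamma\kappa}.
$$
Using $\sum_kn_ku_k^2\sim n$, $\log(1+x)\ge x/(1+x)$, and Jensen's inequality, we obtain
$$
2D_\gamma\le-n\log(1-\kappa)+\{\gamma+o(1)\}n\kappa. \tag{S4}
$$

Next, suppose that $K/L$ is bounded away from zero, so that $K\to\infty$ and $d=o(K)$. Removing the conditioning on $u$ gives $g\le CL\bar g$, where $\bar g$ is the likelihood ratio of a centered normal law. Write the eigenvalues of its covariance matrix as $1+y_i$. By (S2), $K-d$ of the $y_i$ equal $\{1+o(1)\}\nu\kappa/q$, and the others equal $-\kappa$. Also,
$$
\frac2\gamma\log\mathrm E_0\bar g^{1+\gamma}=\sum_i\{f(y_i)+\gamma^{-1}f(-\gamma y_i)\}.
$$
We have $f(ty)\le t^2f(y)$ for $t\ge1$ and $y\ge0$, and $f(y)\le y^2$ for $|y|\le1/2$. Hence, if $\gamma n\kappa\le K/4$, (2.2) gives
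$$
2D_\gamma\le\psi(\kappa)+2\gamma n^2\kappa^2/K+o(L). \tag{S5}
$$

Convexity gives $\psi(\kappa)\le2c_*L$. If $\alpha=0$, pass to a subsequence on which $K/L$ either tends to zero or is bounded away from zero. In the first case, use (S4) and $-n\log(1-\kappa)=\psi(\kappa)+o(L)$. In the second, use (S5). By (S1), both give $D_\gamma\le\{c_*+C\gamma+o(1)\}L$ for small $\gamma$, and (S3) follows.

If $0<\alpha<1$, first fix $\gamma$ with $(1+\gamma^{-1})\alpha<1$. Use (S4) when $K\le L$ and (S5) when $K>L$. For small $c_*$, both give $D_\gamma\le C(1+\gamma)c_*L$ with an absolute $C$, and (S3) follows again.

**Step 3: Truncation.** Let $A=C_1L\{1+L/(K-d)\}$ with $C_1$ large, and let $j_0=s'^2/(4A)$. The definition of $\alpha$ gives $A/s'\le e^{\{\alpha+o(1)\}\ell}$. Consequently,
$$
\frac A{p'}\to0,\qquad \binom{s'}j\le\Big(\frac{es'}{j_0}\Big)^j\le e^{\{\alpha+o(1)\}j\ell}\quad\text{for }j>j_0. \tag{S6}
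$$
By (S3), we can fix $\theta$ such that
$$
\limsup(1+\gamma)D_\gamma/L+\alpha/\gamma<\theta<1-\alpha .
$$

For $J\subseteq\operatorname{supp}(b)$, let $\mathcal L_{b,J}=\mathrm E_0(\mathcal L_b\mid Z_J)$. With $r=|J|/s'$, this is the Ornstein–Uhlenbeck smoothing $\mathsf T_{\sqrt r}\,g$ evaluated at a standard normal vector. The hypercontractive inequality of Nelson (1973) states that $\|\mathsf T_{\sqrt r}\,g\|_{1+\gamma}\le\|g\|_{1+r\gamma}$. Hence
$$
\log\mathrm E_0\mathcal L_{b,J}^{1+\gamma}\le\frac{1+\gamma}{1+r\gamma}\,r\gamma D_{r\gamma}\le r\gamma(1+\gamma)D_\gamma .
$$

Let $\Omega_b$ be the event that $\mathcal L_{b,J}\le e^{\theta|J|\ell}$ for all $J\subseteq\operatorname{supp}(b)$ with $|J|>j_0$. Markov's inequality and (S6) yield
$$
\mathrm E_0(\mathcal L_b1_{\Omega_b^c})\le\sum_{j>j_0}\binom{s'}j\exp\Big[-\gamma j\Big\{\theta\ell-\frac{(1+\gamma)D_\gamma}{s'}\Big\}\Big]\le\sum_{j\ge1}e^{-cj\ell}\to0 .
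$$
Thus $\widetilde{\mathcal L}=\mathrm E_b(\mathcal L_b1_{\Omega_b})$ has null mean tending to one.

**Step 4: The second moment.** Let $b'$ be an independent copy of $b$. Let $J$ be the intersection of their supports, and put $j=|J|$. Given $Z_J$, the ratios $\mathcal L_b$ and $\mathcal L_{b'}$ are independent under the null. For $j>j_0$, therefore,
$$
\mathrm E_0(\mathcal L_b1_{\Omega_b}\mathcal L_{b'})\le\mathrm E_0\big[\mathcal L_{b,J}\mathcal L_{b',J}1\{\mathcal L_{b,J}\le e^{\theta j\ell}\}\big]\le e^{\theta j\ell}.
$$
An overlap of size $j$ has probability at most $\binom{s'}je^{-j\ell}$. By (S6) and $\theta<1-\alpha$, these terms contribute $o(1)$ to $\mathrm E_0\widetilde{\mathcal L}^2$.

For $j\le j_0$, drop the truncation and put $\rho=\kappa b^\top b'$. The semigroup property of the Mehler kernel gives
$$
\mathrm E_0\mathcal L_b\mathcal L_{b'}=\mathrm E_{u,u'}\prod_i\mathsf m_\rho(u_{Y_i},u'_{Y_i})\le(1-\rho^2)^{-n/2}\,\mathrm E_{u,u'}\exp\Big(\frac{\rho\sum_kn_ku_ku_k'}{1-\rho^2}\Big).
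$$
The law of $u$ is rotation invariant in $\mathcal U$, and $\|u\|^2\le2K$. Hence $\mathrm Ee^{a^\top u}\le\exp\{K\|a\|^2/(K-d)\}$. Using $|\rho|\le c_*<1$, (S1), (S2), and $d\le L$, we find
$$
\mathrm E_0\mathcal L_b\mathcal L_{b'}\le\exp\{Cn^2\rho^2/(K-d)\}\le\exp\{A(b^\top b')^2\}.
$$

Given the supports, $s'b^\top b'$ is a sum of $j$ independent signs. The average of the last bound is therefore at most $(1-2Aj/s'^2)^{-1/2}\le1+2Aj/s'^2$. Since $\mathrm Ej=s'^2/p'$,
$$
\mathrm E_0\widetilde{\mathcal L}^2\le1+2A/p'+o(1)=1+o(1).
$$
Together with Step 3, this shows that $\mathrm E_0|\mathrm E_b\mathcal L_b-1|\to0$, as required. ∎

### S4. Proof of Lemma 1

A linear transformation reduces the problem to $\Sigma=I$. Suppose that at $x$ the Bayes rules of $P$ and $\widetilde P$ choose $k$ and $j\ne k$. Then $0\le p_k-p_j\le2|p_i-\widetilde p_i|$ for some $i\in\{j,k\}$. For either value of $i$, we have $|p_i-\max_{l\ne i}p_l|\le p_k-p_j$. The excess error is thus at most
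$$
2\sum_k\int|p_k-\widetilde p_k|\,1\Big\{\big|p_k-\max_{l\ne k}p_l\big|\le2|p_k-\widetilde p_k|\Big\}.
$$

We compare each term with the corresponding term of $h^2$. The case $\widetilde p_k=0$ is immediate. Otherwise, let $z$ be standard normal with density $\varphi$, put $a_l=\mu_l-\mu_k$, and define
$$
\xi(z)=\log\frac{\widetilde p_k}{p_k}(\mu_k+z),\qquad \Gamma(z)=\max_{l\ne k}\Big\{a_l^\top z-\frac{\|a_l\|^2}2+\log\frac{\pi_l}{\pi_k}\Big\}.
$$
We must prove that
$$
\mathrm E\big[|e^\xi-1|\,1\{|e^\Gamma-1|\le2|e^\xi-1|\}\big]\le C\,\mathrm E(e^{\xi/2}-1)^2 .
$$

Where $|\xi|>0.1$, this inequality holds pointwise. Where $|\xi|\le0.1$, the indicator forces $|\Gamma|\le3|\xi|$. Because $\xi$ is a quadratic polynomial, hypercontractivity gives $\mathrm E\xi^4\le81(\mathrm E\xi^2)^2$. The Paley–Zygmund inequality then gives $\mathrm E(e^{\xi/2}-1)^2\ge c\min(1,\mathrm E\xi^2)$. It remains to show that
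$$
\mathrm E\big[|\xi|\,1\{|\Gamma|\le3|\xi|\le1\}\big]\le C\,\mathrm E\xi^2, \tag{S7}
$$
since the left side is also at most one.

For $|t|\le1$, let $H_{l,t}$ be the face of the convex polyhedron $\{\Gamma\le t\}$ on which the $l$th affine function equals $t$. Its outer unit normal is $v_l=a_l/\|a_l\|$. On this face, (A2) and (A3′) imply $1+|v_l^\top z|\le C\|a_l\|$. Hence
$$
\int_0^1\varphi(z+yv_l)\,dy\ge\frac{c\,\varphi(z)}{1+|v_l^\top z|}\ge\frac{c\,\varphi(z)}{\|a_l\|}.
$$

For $z\in H_{l,t}$ and $y>0$, the point of the polyhedron nearest to $z+yv_l$ is $z$. Two prisms $H_{l,t}+(0,1]v_l$ can therefore meet only if their faces have the same normal and the same hyperplane. The $a_l$ are distinct, so this happens for only finitely many $t$.

Let $\xi^*(z)=\sup_{\|y\|\le1}|\xi(z+y)|$, and let $\sigma$ denote surface measure. Integrating over the disjoint prisms gives, for almost every $t$,
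$$
\sum_l\frac1{\|a_l\|}\int_{H_{l,t}}|\xi|\,1\{|t|\le3|\xi|\}\,\varphi\,d\sigma\le C\,\mathrm E\big[\xi^*1\{|t|\le3\xi^*\}\big].
$$
Integrate over $t\in[-1,1]$. By the coarea formula, the left side of (S7) is at most $C\,\mathrm E(\xi^*)^2$.

Finally, write $\xi=z^\top Az+a^\top z+a_0$ with $A$ symmetric. Then $\xi^*\le|\xi|+\|2Az+a\|+\|A\|$, while $\operatorname{var}(\xi)=2\|A\|_F^2+\|a\|^2$. Thus $\mathrm E(\xi^*)^2\le C\,\mathrm E\xi^2$, which proves (S7). ∎

### S5. Proof of Theorem 3

(i) We may take $d$ to be the true rank. We may also assume that $\Lambda+t\le c_0n$, because the claim is otherwise trivial. Then $\mathcal S$, with a supporting set of size $s$, is a candidate. Condition on the labels.

For a candidate $(J,\mathcal V)$, put $m=|J|$, $r=\dim\mathcal V$, $\Lambda'=\Lambda(r,m)$, and $\mathcal V^+=\mathcal S+\mathcal V$. Let $\mathcal N_J$ be the $\Sigma$-orthogonal complement of $\mathcal S$ in $\mathcal S+\mathbb R^J$. Its dimension is at most $m$. Use $\Sigma$-orthonormal coordinates on $\mathcal S\oplus\mathcal N_J$, with blocks indexed by 1 and 2. Then $\mathcal V^+=\mathcal S\oplus\operatorname{span}(O)$, where $O$ has at most $r$ orthonormal columns.

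The normal matrices below depend on $J$ but not on $\mathcal V$. We apply (G1)–(G3) to them at level $t+10\Lambda'$. By a union bound over $r$ and $J$, the resulting inequalities hold for all candidates with probability at least $1-e^{-t}/2$. Write $\mathbf W=n\widehat\Sigma$ and $\mathbf T=n\widehat\Sigma_x$ in these coordinates. For small $c_0$, (G1) places the eigenvalues of $\mathbf W/n$ in $[1/2,2]$.

**Step 1: The gain from enlarging $\mathcal S$.** The data blocks $\mathbf X_1$ and $\mathbf X_2$ are independent, and $\mathbf X_2$ is standard normal. Let $P_1$ project onto $\operatorname{span}(\mathbf X_1)$, and let $P_2$ project onto $\operatorname{span}(\mathbf X_1)+\operatorname{span}(\Pi)$. The Schur complements are
$$
\mathbf T_{2\cdot1}=\mathbf X_2^\top(I-P_1)\mathbf X_2,\qquad \mathbf W_{2\cdot1}=\mathbf X_2^\top(I-P_2)\mathbf X_2 .
$$
The projection $P_2-P_1$ has rank at most $K$. Using $\log\det(I+A)\le\operatorname{tr}A$ and (G2), we obtain, with $C_2$ absolute,
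$$
F(\mathcal V^+)-F(\mathcal S)=\log\frac{\det(O^\top\mathbf T_{2\cdot1}O)}{\det(O^\top\mathbf W_{2\cdot1}O)}\le\frac2n\|(P_2-P_1)\mathbf X_2\|_{(r)}^2\le\frac{C_2(\Lambda'+t)}n .
$$

The selected candidate satisfies $F(\mathcal S)-F(\mathcal V)\le C_0(\Lambda-\Lambda')/n$. Also, $F(\mathcal V^+)\ge F(\mathcal V)$, as Step 3 shows. Taking $C_0\ge2C_2$ gives
$$
\Lambda'\le2\Lambda+t,\qquad F(\mathcal V^+)-F(\mathcal V)\le C_0(\Lambda+t)/n. \tag{S8}
$$

**Step 2: The fitted model on $\mathcal V^+$.** Let $P$ be the true law of $Y$ and the coordinates of $X$ on $\mathcal V^+$. Since $\mathcal S\subseteq\mathcal V^+$, it has the original Bayes error and Mahalanobis distances. Let $\widehat P$ be the LDA model fitted to these coordinates, with parameters $\widehat\pi_k$, $\widehat\mu_k^+$, and $\widehat\Sigma^+$. The Kullback–Leibler divergence satisfies
$$
\mathrm{KL}(\widehat P\|P)\le\mathrm{KL}(\widehat\pi\|\pi)+\tfrac12\sum_k\widehat\pi_k\|\widehat\mu_k^+-\mu_k^+\|^2+C\|\widehat\Sigma^+-I\|_F^2 .
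$$

Agrawal (2020) proved that $\mathrm E\exp\{n\,\mathrm{KL}(\widehat\pi\|\pi)/2\}\le2^{K-1}$. The first term is therefore at most $2(K+t)/n$, except with probability $e^{-t}/2$ over the labels.

The mean errors of the nonempty classes, multiplied by $n_k^{1/2}$, form a standard normal matrix. Applying (G2) to each block bounds the second term by $C(dK+\Lambda'+t)/n$.

For the third term, let $\nu'\ge n-K$ be the degrees of freedom of $\mathbf W$. Apply (G3) to the diagonal blocks, and (G2) to the standard normal matrix $\mathbf W_{11}^{-1/2}\mathbf W_{12}$. This gives
$$
\|\mathbf W_{11}-\nu'I\|_F^2+\|\mathbf W_{12}O\|_F^2+\|O^\top(\mathbf W_{22}-\nu'I)O\|_F^2\le Cn(d^2+rd+\Lambda'+t).
$$
Replacing $\nu'$ by $n$ adds at most $C(r+d)K^2/n^2$ to the third term. Since $d\le K\le n$, (S8) yields $\mathrm{KL}(\widehat P\|P)\le C(\Lambda+t)/n$.

**Step 3: Reduction to $\mathcal V$.** Split the coordinates on $\mathcal V^+$ into $X'=V^\top X$ and the remainder $X''$. Define $\widetilde P$ by keeping the law of $(Y,X')$ under $\widehat P$, and generating $X''$ from its normal linear regression on $X'$, fitted without the labels. The classes of $\widetilde P$ are normal, and its Bayes rule is our classifier.

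Under $\widehat P$, the overall mean and covariance equal their sample values. The expected log conditional densities of $X''$ under the two models therefore differ by half the log ratio of the determinants of their residual covariances. That is,
$$
\mathrm{KL}(\widehat P\|\widetilde P)=\tfrac12\{F(\mathcal V^+)-F(\mathcal V)\}.
$$
The inequality $h^2\le\mathrm{KL}$, the triangle inequality, (S8), and Step 2 give $h^2(P,\widetilde P)\le C(\Lambda+t)/n$. Lemma 1 completes the proof of (i).

(ii) Integrating (i) gives the upper bound. For the lower bound, take equal priors, write $x=(x_1,z)$, and form $m=\lfloor K/2\rfloor$ pairs of classes. Pair $l$ is located near $x_1=la$, where $a$ is large. A remaining class, if any, has mean zero. For $0<\epsilon\le1$, consider four families.

In the first two, $z\sim N(0,I)$, and $x_1+\epsilon w_l(z)$ is independently $N(la\pm1,1)$ in the two classes of pair $l$.

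(a) Each $w_l$ is a constant $\pm1$.

(b) $w_l(z)=\Delta^\top z$ for all $l$, where $\Delta$ is an $(s-1)$-sparse unit vector.

The other two are used when $d\ge2$. Here $\Sigma=I$, the means are $(la,0)\pm(1,\epsilon\Delta_l)$, and $w_l(z)=\Delta_l^\top z$.

(c) Each $\Delta_l$ is a normalized sign vector on the first $d-1$ coordinates.

(d) Each $\Delta_l$ is a normalized sign vector on the first $s-1$ coordinates, and $\Delta_l$ has period $\min(d-1,m)$ in $l$.

All these models lie in $\mathcal P(s,d)$. Apply the Varshamov–Gilbert bound and its sparse version (Massart (2007, Lemmas 4.7 and 4.10)). They give subfamilies in which distinct members satisfy $m^{-1}\sum_l\mathrm E(w_l-w_l')^2\ge c$, for standard normal $z$. The logarithms of their sizes are at least $cK$, $cL$, $cdK$, and $cds$, respectively. Keep the largest subfamily, whose log size is at least $c\Lambda$.

Compare two of its members on the slab $|x_1-la|\le1$, and shift $x_1$ by $la$. As $a\to\infty$, the densities of the classes outside pair $l$ vanish pointwise. Where $|w_l(z)|\le1$, the difference between the two joint densities of the pair has the sign of $v=x_1+\epsilon w_l(z)$, and magnitude at least $cK^{-1}\varphi(z)|v|$.

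Where $vv'<0$ and $|w_l|,|w_l'|\le1$, every decision thus incurs a combined regret of at least $cK^{-1}\varphi(z)\min(|v|,|v'|)$ in the limit. Integrate over $x_1$ and apply Fatou's lemma. For large $a$, the two excess errors of any rule sum to at least
$$
\frac{c\epsilon^2}K\sum_l\mathrm E\big[(w_l-w_l')^2\,1\{|w_l|\le1,|w_l'|\le1\}\big]\ge c\epsilon^2 .
$$
The last step is immediate in (a). In (b)–(d), it holds because $w_l+w_l'$ and $w_l-w_l'$ are independent normal variables with variances at most four.

The divergence between the sample distributions of two members is at most $2n\epsilon^2$. Take $\epsilon^2=c\min(1,\Lambda/n)$, so that this is at most one tenth of the log size. By Fano's inequality, or Pinsker's if there are only two members, every test errs with probability at least $1/4$ under some member. Choosing the member under which the fitted rule has the smallest excess error is such a test. The expected excess error is therefore at least $c\epsilon^2$ under some member. ∎

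### S6. Proof of Theorem 4

We may assume that $n\lambda_1^2$ exceeds a large multiple of $\log(ep)$, since otherwise the probability bound is vacuous. By (A1) and (A3), the columns of $B$ and the vectors $\mu_k-\mu$ are bounded.

By Bernstein's inequality, the following holds with the stated probability. Every row of $\widehat\Sigma B-\widehat U$ has norm at most $\lambda_1/2$, and the sample proportions and all coordinates of the class means have errors at most $\lambda_1$.

We also use the matrix deviation inequality of Liaw et al. (2017). For a standard normal matrix $G$ with $\nu$ rows and a symmetric set $\mathcal T$, with probability at least $1-e^{-t}$,
$$
\sup_{x\in\mathcal T}\big|\|Gx\|-\sqrt\nu\|x\|\big|\le C\Big(\mathrm E\sup_{x\in\mathcal T}z^\top x+\sqrt t\,\sup_{x\in\mathcal T}\|x\|\Big),\qquad z\sim N(0,I).
$$
Take $t=cn\lambda_1^2$, and let $\mathcal T$ be the image of the unit $\ell_1$ ball under $\Sigma^{1/2}$. The expectation is at most $C\{\log(ep)\}^{1/2}$, so
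$$
\big|\|\widehat\Sigma^{1/2}v\|-\|\Sigma^{1/2}v\|\big|\le\lambda_1\|v\|_1\quad\text{for all }v. \tag{S9}
$$

Let $\Delta=\widehat B-B$. As in the usual slow-rate argument (e.g., Gaynanova (2020)), comparing the objective at $\widehat B$ and $B$ gives
$$
\tfrac12\|\widehat\Sigma^{1/2}\Delta\|_F^2+\lambda_1\|\widehat B\|_{2,1}\le\tfrac12\lambda_1\|\Delta\|_{2,1}+\lambda_1\tau .
$$
Hence $\|\widehat B\|_{2,1}\le3\tau$ and $\|\widehat\Sigma^{1/2}\Delta\|_F^2\le3\lambda_1\tau$. The same comparison bounds the sublevel sets, so a minimizer exists.

By (S9), (A1), and $\lambda_1\tau\le c$, we have $\|\Delta\|_F^2\le C\lambda_1\tau$. Weyl's inequality shows that the selected rank is $d$, and Wedin's theorem gives $D^2\le C\lambda_1\tau$.

Every unit vector in $\operatorname{span}(\widehat\beta)$ has $\ell_1$ norm at most $\|\widehat B\|_{2,1}/\sigma_d(\widehat B)\le C\tau$. The fitted priors, means, and covariance of $\widehat\beta^\top X$ therefore have errors at most $C\lambda_1\tau$.

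Let $\beta_0$ be a basis of the $\Sigma$-orthogonal complement of $\operatorname{span}(\widehat\beta)$. Define $\widetilde P$ by giving $(Y,\widehat\beta^\top X)$ its fitted law, and letting $\beta_0^\top X$ be independently $N(\beta_0^\top\mu,\beta_0^\top\Sigma\beta_0)$. The Bayes rule of $\widetilde P$ is the LSLDA rule. Each vector $\Sigma^{-1}(\mu_k-\mu)$ lies within distance $CD$ of $\operatorname{span}(\widehat\beta)$. For the true law $P$, it follows that
$$
h^2(P,\widetilde P)\le\mathrm{KL}(\widetilde P\|P)\le C(\lambda_1\tau)^2+CD^2\le C\lambda_1\tau .
$$
Lemma 1 completes the proof. ∎
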